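# How Much Factorial Sampling Does Non-Negative Matrix Factorization Need to Find the Parts?

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Stodden's guarantee for non-negative matrix factorization (NMF) assumes that an object with $P$ limbs, each having $A$ articulations, is seen in all $A^P$ poses. We ask what survives if we know only that every $t$ limbs are seen in all combinations. For exact factorization, parts with disjoint supports, and $A\ge3$, the critical value of $t$ has order $\sqrt P$. If $P\le t^2-t+1-t^2/A$, every factorization with at most $PA$ generators recovers the parts. If $t\le c\sqrt P$ for a small constant $c$, there are black-and-white libraries in which a constant fraction of the generators can be dispensed with. When the intensities of the parts may vary between images, $t-1$ is a prime power and $A\ge t^2$, the boundary is exact: recovery is guaranteed if and only if $P\le t^2-t$. We also determine the smallest possible non-negative rank for every $t$, up to a factor $O(\log P)$.

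## 1 Introduction

In [2], Donoho and Stodden proposed a setting in which NMF can be expected to find the parts of an articulated object. They made two main assumptions. *Separability* gives each part a pixel of its own. *Complete factorial sampling* puts every possible pose into the library.

Pan and Doshi-Velez [10] observed that the guarantee needs at least three articulations per limb, and analyzed the ambiguity caused by an invariant region such as a torso. They retained complete sampling. Later identifiability criteria, such as those of [6] and [4], concern factorizations whose size equals the rank of the data. They do not apply to black-and-white articulation libraries, which have $PA$ parts but rank at most $P(A-1)+1$.

The usual weakening of a complete factorial design asks only that every $t$ factors occur in all combinations. The number $t$ is called the *strength*. This raises two questions:

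- What strength guarantees that NMF finds the parts, whatever else the library contains or omits?
- How badly can NMF fail below that strength?

A library of strength $t$ has at least $A^t$ images, so a shortage of images ceases to be an obstacle once $t>1+\log_A P$. In this paper we show that the true threshold is much higher, of order $\sqrt P$, uniformly in $A\ge3$. Above it, each part missing from a factorization costs more than one generator. Below it, limbs can move in rigid groups, with fewer groups than limbs, while any $t$ limbs appear to move freely. Our main construction produces such groups all the way up to $t=c\sqrt P$.

The closest combinatorial work concerns cover-free families, or superimposed codes [9], [3]. Erdős, Frankl and Füredi conjectured that a $(t-1)$-cover-free family with more sets than points needs about $t^2$ points. This was recently proved asymptotically by Huang and Liu [7], and in its strong form by Hu and Zhang [5]. Lemma 4 below also implies the asymptotic statement, and we claim no priority for that lemma.

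The articulation problem differs in both directions. With $PA$ parts, cover-free bounds point to strength $\sqrt{PA}$, whereas our sufficient strength does not grow with $A$. And a cover-free family does not by itself give a black-and-white counterexample, because overlapping generators add their intensities. We therefore construct a family whose witnessing sets can be chosen *pairwise disjoint*.

## 2 Articulation Families of Strength $t$

We call a limb $q\in\{1,\dots,P\}$ in an articulation $a\in\{1,\dots,A\}$ a *part*. Its picture is a non-negative vector $\psi_{q,a}\in\mathbf R^p$. Throughout, $2\le t\le P$.

**Definition.** *A* **family of strength** $t$ *is a finite collection of images obeying these rules:*

**[R1]** *Generative Model.* Each image has a pose $(a_1,\dots,a_P)$ and equals $\sum_q\alpha_q\psi_{q,a_q}$. The intensities $\alpha_q>0$ may depend on the image.

**[R2]** *Separability.* Each part has a *marker* pixel, at which it equals $1$ and all other parts vanish.

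**[R3$_t$]** *Sampling of Strength $t$.* Any assignment of articulations to any $t$ limbs occurs in some pose of the family.

The setting of [2] is $t=P$. The family has **unit intensity** if all $\alpha_q=1$. If the parts are also $0/1$ vectors with disjoint supports, the images are black-and-white.

Store the images as rows of $X$. Then $X=\alpha\Psi$, where $\Psi$ has rows $\psi_{q,a}$ and $\alpha$ is the matrix of coefficients. A *factorization of size $r$* is an identity

$$X=UH,\qquad U\ge0,\quad H\ge0, \tag{1}$$

in which $H$ has $r$ rows, called generators. The least possible $r$ is the non-negative rank, $\operatorname{rank}_+X$.

**Definition.** *The family* **determines its parts** *if every factorization of size at most $PA$ has size exactly $PA$ and, after permuting and rescaling, has $U=\alpha$ and has $H$ equal to $\Psi$ on the marker pixels.*

Theorem 1 will also say what happens at the other pixels.

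## 3 Combinatorial Interpretation of the NMF Setting

For lower bounds we look only at supports, as in the rectangle-covering method of Yannakakis [13]. In (1), disregard generators that no image uses or that vanish on all markers. For each remaining generator $j$, let $S_j$ be the set of parts whose markers it lights.

Non-negative terms cannot cancel. Hence $S_j$ is contained in the pose of every image that uses generator $j$. In particular, $S_j$ prescribes at most one articulation for each limb. Moreover,

$$\text{every pose in the family is a union of sets }S_j. \tag{2}$$

Divide the cost of each generator equally among its parts:

$$w(q,a)=\sum_{j:\,(q,a)\in S_j}\frac1{|S_j|},\qquad\text{so that}\qquad\sum_{q,a}w(q,a)\le r. \tag{3}$$

For constructions we use groups of limbs that move together.

**Definition.** *A collection $\mathcal B$ of subsets of $V$* **splits** *$T\subset V$ if there are pairwise disjoint sets $B_x\in\mathcal B$, $x\in T$, with $x\in B_x$. It* **resolves** *$T$ if $V$ can be partitioned into members of $\mathcal B$, each containing at most one point of $T$.*

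**Lemma 1.** *Fix parts obeying* [R2], *and let $\mathcal B$ consist of $N$ sets of limbs.*

- *If $\mathcal B$ splits every $t$-set, some unit-intensity family of strength $t$ has $\operatorname{rank}_+X\le P+(A-1)N$.*
- *If $\mathcal B$ resolves every $t$-set, some such family has $\operatorname{rank}_+X\le AN$.*

**Proof.** Put $g_{B,a}=\sum_{q\in B}\psi_{q,a}$. We create one image for each assignment $(a_x)_{x\in T}$ to $t$ limbs.

In the first case, add the $g_{B_x,a_x}$ with $a_x<A$, and add $\psi_{q,A}$ for each limb $q$ not yet covered. Only the generators $\psi_{q,A}$ and the $g_{B,a}$ with $a<A$ are needed.

In the second case, add one $g_{B,a}$ for each cell $B$ of the partition, taking $a=a_x$ if $B$ contains $x\in T$. QED

## 4 An Example of Non-Uniqueness

If intensities may vary, the groups may overlap. A classical superimposed code [9] then gives a counterexample.

**Lemma 2.** *Let $t-1$ be a prime power, $P\ge t^2-t+1$ and $A\ge2$. For any parts obeying* [R2], *some family of strength $t$ does not determine its parts.*

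**Proof.** Identify $t^2-t+1$ limbs with the points of a projective plane of order $t-1$. For these limbs, replace the generators $\psi_{q,1}$ by the sums $g_L=\sum_{q\in L}\psi_{q,1}$ over lines $L$. There are as many lines as points, so we still have $PA$ generators.

Prescribe articulations for a set $T$ of $t$ limbs. Each point $q\in T$ of the plane lies on $t$ lines, so one of these misses $T\setminus\{q\}$. If $q$ is to have articulation $1$, include $g_L$ for such a line. For every limb not yet covered, include its prescribed part, or $\psi_{q,2}$ if nothing was prescribed.

The images so obtained form a family of strength $t$. It has a factorization of size $PA$ in which some generators light $t$ markers. QED

## 5 The Critical Strength

The example is nearly extremal.

**Theorem 1.** *Let $A\ge3$ and*
$$\theta=\Big(1-\frac1A\Big)\frac{t^2}{P+t-1}.$$
*Every family of strength $t$ has $\operatorname{rank}_+X\ge PA\min(1,\theta)$. If $\theta\ge1$, that is, if*
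$$P\le t^2-t+1-t^2/A, \tag{4}$$
*then the family determines its parts.*

*Under* (4), *the recovered generators are also correct at every pixel that is reached by fewer than $t$ limbs, provided no limb lights it in all its articulations. In particular, $H=\Psi$ up to permutation and scaling when the parts have disjoint supports.*

One might suspect that the failure in Lemma 2 depends on its varying intensities. It does not.

**Theorem 2.** *For each $0<\eta<1$ there is $c>0$ with the following property. Let $A\ge2$ and $2\le t\le c\sqrt P$. For any parts obeying* [R2], *there is a unit-intensity family of strength $t$ with*
$$\operatorname{rank}_+X\le P+\eta(A-1)P<PA .$$

At somewhat lower strength, almost all the parts can be lost.

**Theorem 3.** *There is an absolute constant $C$ such that, for $A\ge2$, $2\le t\le P$ and any parts obeying* [R2], *some unit-intensity family of strength $t$ has $\operatorname{rank}_+X\le CAt^2\ln P$.*

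For $A\ge3$, Theorem 1 gives $\operatorname{rank}_+X\ge A\min(P,t^2/3)$. The smallest possible non-negative rank is therefore $A\min(P,t^2)$, up to a factor $O(\log P)$.

Let $t^*$ be the least $t$ for which every family of strength $t$ determines its parts. Define $t_1^*$ in the same way for unit-intensity families.

**Corollary.** *For $A,P\ge3$ and an absolute constant $c>0$,*
$$c\sqrt P\le t_1^*\le t^*\le\Big\lceil\sqrt{PA/(A-1)}\Big\rceil+1,$$
*and $t^*\ge(1-o(1))\sqrt P$ as $P\to\infty$. If $t-1$ is a prime power and $A\ge t^2$, then all families of strength $t$ determine their parts if and only if $P\le t^2-t$.*

**Proof.** Condition (4) holds when $t\ge\sqrt{PA/(A-1)}+1$, and also when $t=P\ge3$. The lower bounds follow from Theorem 2, and from Lemma 2 with the prime number theorem. For $A\ge t^2$, condition (4) reads $P\le t^2-t$, and Lemma 2 covers every larger $P$. QED

We do not determine the asymptotic constant in $t_1^*$, or in $t^*$ for fixed $A$.

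## 6 Proof of Theorem 1

The *transversal number* $\tau$ of a collection of nonempty sets is the least number of points meeting them all. The collection is *critical* if deleting any member lowers $\tau$, and *connected* if its intersection graph is connected. We use the following generalization of a theorem of Gallai.

**Lemma 3** (see Stehlík [11]). *A finite connected critical collection has at least $2\tau-1$ members.*

**Lemma 4.** *Let $D_1,\dots,D_m$ be nonempty subsets of an $n$-set, with transversal number $\tau\ge1$. Then*
$$W:=\sum_j\frac1{|D_j|+1}\ge\frac{\tau^2}{n+\tau}.$$

**Proof.** We use induction on $\tau$, the case $\tau=1$ being clear. By deleting members, assume the collection is critical. If it is disconnected, apply the induction hypothesis to its components and use the Cauchy–Schwarz inequality.

If it is connected, then $m\ge2\tau-1$. Give $D_j$ the weight $1/(|D_j|+1)$. Since $\sum_j|D_j|/(|D_j|+1)=m-W$, some point lies in sets of total weight at least $(m-W)/n>0$. Delete this point and these sets. By criticality, what remains has transversal number exactly $\tau-1$. Hence
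$$W\ge\frac{2\tau-1-W}{n}+\frac{(\tau-1)^2}{n+\tau-2}.$$
Rearranging, and using $\frac{\tau-2}{n+\tau-2}\le\frac{\tau}{n+\tau}$, we get
$$(n+1)W\ge\tau^2-\frac{(\tau-1)^2(\tau-2)}{n+\tau-2}\ge\tau^2-\frac{\tau^2(\tau-1)}{n+\tau}=\frac{(n+1)\tau^2}{n+\tau}.\qquad\text{QED}$$

Now fix a factorization. Call a part *isolated* if some $S_j$ consists of that part alone. An isolated part has $w\ge1$.

**Lemma 5.** *A part that is not isolated has $w>\min(1,\theta)$.*

**Proof.** Let the part be $(q,a)$, and assume $w=w(q,a)\le1$. Let $S_1,\dots,S_m$ be the supports containing it. We have $m\ge1$ by (2), and each has at least two elements.

For an assignment $b$ of articulations to the other $P-1$ limbs, let $D_j(b)$ be the set of those limbs at which $S_j$ prescribes something different from $b$. Put
$$F(b)=\sum_{j=1}^m\frac1{|D_j(b)|+1}.$$
For uniformly random $b$, the size $|D_j(b)|$ is binomial with parameters $|S_j|-1$ and $\rho=1-1/A$. So
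$$\mathbf E\,\frac1{|D_j(b)|+1}=\frac{1-(1-\rho)^{|S_j|}}{\rho|S_j|}<\frac1{\rho|S_j|}.$$
Choose $b$ minimizing $F$. Then $F(b)<w/\rho\le3/2$.

No $D_j(b)$ is empty. Otherwise its term would equal $1$ and the other terms would total less than $1/2$. Changing $b$ at one limb of $S_j$ other than $q$ would lower this term by $1/2$ and at most double each of the others. That contradicts minimality.

No set $T$ of at most $t-1$ limbs meets all the $D_j(b)$. Otherwise, take a pose that contains $(q,a)$ and agrees with $b$ on $T$. It contains none of $S_1,\dots,S_m$, contrary to (2).

Lemma 4 now gives $w/\rho>F(b)\ge t^2/(P-1+t)$, so $w>\theta$. QED

Summing in (3) proves the rank bound. If $\theta\ge1$ and $r\le PA$, every part must be isolated. The $PA$ singleton supports then account for all the generators. After permuting and rescaling, $H$ is the identity on the markers, so $U=\alpha$.

Finally, let $k$ be a pixel as in the theorem, and write $h_{q,a}$ for the rows of $H$. For any part $(q,a)$, rule [R3$_t$] supplies an image containing it in which no other limb lights $k$. If $\psi_{q,a}(k)=0$, this image vanishes at $k$, so $h_{q,a}(k)=0$. Having established this for all parts that vanish at $k$, the same choice of image gives $h_{q,a}(k)=\psi_{q,a}(k)$ for the others. QED

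## 7 Proof of Theorem 2

Put $\delta=\eta/48$ and $\varepsilon=10^{-5}\delta^2$. Let $s$ be a power of $2$, sufficiently large in terms of $\delta$. In this section set
$$Q=s^2,\qquad t=\lfloor\varepsilon Q\rfloor .$$
We construct at most $3\delta Q^2$ subsets of the affine plane $\mathbf F_Q^2$ that split every $t$-set.

This suffices. Given $P$, take the least power $Q$ of $4$ with $Q^2\ge P$, and restrict the sets to any $P$ points. As $Q^2<16P$, we obtain at most $\eta P$ sets, and they split every set of at most $\varepsilon\sqrt P$ points. Choose $c\le\varepsilon$ so small that $c\sqrt P\ge2$ makes $Q$ large enough, and apply Lemma 1.

We use two kinds of sets. Short algebraic sets will serve most points of a given $T$. Longer random sets will serve the few points that $T$ has hemmed in. Call a line *tangent at $x$* if it meets $T$ exactly in $x$.

**Lemma 6.** *There is a collection of at most $2\delta Q^2$ sets with the following property. For every $t$-set $T$ and every $R\subset T$ with $|R|\le\sqrt Q$, it has pairwise disjoint members $B_x\ni x$, $x\in R$, with each $B_x$ contained in a line tangent at $x$.*

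**Proof.** Let $m$ be the largest integer with $2^m\le Q^{0.15}$. For $1\le i\le m$ put
$$\pi_i=4^{-i},\qquad k_i=\delta Q\,8^{-i}\ge\delta Q^{0.55}.$$
Give each line *level* $i$ with probability $\delta2^{-i}$, and no level with the remaining probability. For each line $L$ and each $i$, form $L^{(i)}\subset L$ by keeping each point with probability $\pi_i$. All these choices are independent. Our collection consists of the sets $L^{(i)}$ for which $L$ has level $i$.

Let $\Lambda_i(x)$ be the set of lines $L$ of level $i$ with $x\in L^{(i)}$. Each line through $x$ belongs to it with probability $k_i/Q$. Call $x\in T$ *$i$-good* if at least $k_i/4$ members of $\Lambda_i(x)$ are tangent.

*Properties of the random collection.* With probability tending to one, all of the following hold.

(a) At most $2\delta Q^2$ lines have a level, and $|\Lambda_1(x)|\ge k_1/2$ for all $x$.

(b) For every $t$-set $T$ and every $i$, at most $64t\ln Q/k_i$ points of $T$ are not $i$-good.

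(c) Let $x\ne y$. Let $\mathcal X$ and $\mathcal Y$ be nonempty sets of lines through $x$ and $y$ respectively, neither containing the line $xy$. For all $i,j$, the number of pairs $(L,M)\in\mathcal X\times\mathcal Y$ with $L^{(i)}\cap M^{(j)}\ne\emptyset$ is at most
$$2\pi_i\pi_j|\mathcal X||\mathcal Y|+10(|\mathcal X|+|\mathcal Y|)\ln Q .$$

(d) For all $i,j$ and all $y\notin L$, at most $2k_j\pi_i\pi_j+10\ln Q$ lines $M\in\Lambda_j(y)$ have $L^{(i)}\cap M^{(j)}\neq\emptyset$.

Property (a) follows from Chernoff's bound [1].

For (b), fix $T$ and $i$. Each $x\in T$ has at least $Q/2$ tangents, so it fails to be $i$-good with probability at most $e^{-k_i/16}$. Different points have different tangents, so these failures are independent. Thus (b) fails for $T$ and $i$ with probability at most $2^tQ^{-4t}$. There are at most $mQ^{2t}$ choices of $T$ and $i$.

For (c) and (d) we use $\Pr(Z\ge2\mathbf EZ+u)\le e^{-u}$, valid for any sum $Z$ of independent indicators. In (c), different non-parallel pairs meet at different points, so the indicators are independent. The total failure probability is at most $m^2Q^4\sum_{a,b\ge1}Q^{-9(a+b)}=o(1)$. In (d), exactly $Q$ lines through $y$ meet $L$, at different points. The indicators are again independent, and their sum has mean $k_j\pi_i\pi_j$. The total failure probability is $O(m^2Q^4\cdot Q^{-10})$.

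*Assigning levels to points.* Fix an outcome satisfying (a)–(d), and let $T$ and $R$ be given. Every point of $T$ is $1$-good, by (a) and $t\le k_1/4$. For $x\in R$, let $i(x)$ be the largest $i$ for which $x$ is $i$-good. The *candidates* for $x$ are the tangent members of $\Lambda_{i(x)}(x)$.

Let $n_i$ be the number of $x\in R$ with $i(x)=i$. For $i<m$, property (b) at level $i+1$ gives $n_i\le0.003\cdot8^i\ln Q$. Also $n_m\le\sqrt Q$ and $\pi_m\le4Q^{-0.3}$. Therefore
$$\sigma_j:=\pi_j\sum_{i\le j}n_i\pi_i\le0.01\cdot2^{-j}\ln Q+16Q^{-0.1}. \tag{5}$$

Treat the points of $R$ in order of non-decreasing $i(x)$. At $x$, choose a surviving candidate $L$ and put $B_x=L^{(i(x))}$. Then delete, for each later $y$, every candidate $M$ for which $M^{(i(y))}$ meets $B_x$. We must make these choices so that no list runs out.

*Early points.* Call $x$ early if $2^{i(x)}\le Q^{0.01}$. There are at most $Q^{0.04}$ early points, and each starts with at least $\delta Q^{0.97}/4$ candidates. At an early $x$, we require that every later early $y$ lose at most a fraction $3\gamma$ of its current list, where
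$$\gamma=\pi_{i(x)}\pi_{i(y)}\in[Q^{-0.04},\,1/16].$$
In this range $1-3\gamma\ge e^{-4\gamma}$. So, as long as the requirement has been met, (5) shows that each early list retains at least a fraction $Q^{-0.04}$ of its members. It therefore has at least $Q^{0.9}$ members.

The requirement can then be met again. Suppose a set $\mathcal X$ of $\lceil Q^{0.1}\rceil$ candidates for $x$ all violated it for the same $y$, whose current list is $\mathcal Y$. By (c),
$$\gamma|\mathcal X||\mathcal Y|\le20|\mathcal Y|\ln Q,$$
which is false for large $Q$. Hence at most $Q^{0.14}$ candidates for $x$ are excluded in all, and a choice remains.

*The other points.* Let $y$ have level $j$ with $2^j>Q^{0.01}$. Lines chosen before $y$ are tangent at other points, so they miss $y$. By (d), whichever lines were chosen, $y$ loses at most
$$2k_j\sigma_j+10\sqrt Q\ln Q$$
candidates. By (5) and $k_j\ge\delta Q^{0.55}$, this is $o(k_j)$ uniformly in $j$. Since $y$ began with at least $k_j/4$ candidates, one survives. QED

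For the short sets we take directions on a moment curve, an idea familiar from Wenger's graphs [12]. Write $\mathbf F_Q=\mathbf F_s(\omega)$, and for $z\in\mathbf F_s$ put
$$v(z)=(1+z\omega)\,(1,z^2)\in\mathbf F_Q^2 .$$
Over $\mathbf F_s$ this vector has coordinates $(1,z,z^2,z^3)$, so any four of these vectors are independent over $\mathbf F_s$.

Fix $k=\lfloor\delta s\rfloor$ values of $z$, and call the corresponding sets $x+\mathbf F_s\,v(z)$ *short lines*. There are $ks^3\le\delta Q^2$ of them, with $k$ through each point. Note that $t\le k^2/1000$.

**Lemma 7.**

(i) *For $x\ne y$, there are at most two intersecting pairs of short lines $\ell\ni x$, $\ell'\ni y$ with $y\notin\ell$ and $x\notin\ell'$.*

(ii) *A line of $\mathbf F_Q^2$ that misses $x$ meets at most three short lines through $x$.*

**Proof.** (i) Such a pair gives $y-x=av(z)+bv(z')$ with $z\neq z'$ and nonzero $a,b\in\mathbf F_s$. By independence, $y-x$ determines the set $\{z,z'\}$.

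(ii) Take $x=0$, and write the line as $\{(\xi,\zeta):u\xi+u'\zeta=1\}$. If it meets $\mathbf F_sv(z)$, then $(1+z\omega)(u+u'z^2)\in\mathbf F_s$. The $\omega$-coordinate of this expression is a polynomial in $z$ of degree at most three. Its coefficients are the $\omega$-coordinates of $u,u\omega,u',u'\omega$. They do not all vanish, since a nonzero element and its multiple by $\omega$ cannot both lie in $\mathbf F_s$. QED

We now show that the short lines, together with the sets of Lemma 6, split every $t$-set $T$. Call a short line through $x\in T$ *clean* if it contains no other point of $T$. Let $R$ consist of the points of $T$ having fewer than $k/2$ clean lines.

We claim that $|R|<n:=\lfloor k/20\rfloor$. Otherwise take $n$ points of $R$. Through each such $x$ pass at least $k/2-n$ short lines that are not clean and that miss the other $n-1$ points. Pick a point of $T\setminus\{x\}$ on each, forming a set $N_x$. By Lemma 7(i), any two of the sets $N_x$ share at most two points. So
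$$t\ge n(k/2-n)-n(n-1)\ge0.4\,kn>k^2/1000,$$
a contradiction.

In particular $|R|\le\sqrt Q$, and Lemma 6 supplies disjoint sets for the points of $R$. They lie in tangent lines, which miss $T\setminus R$. By Lemma 7(ii), each $x\in T\setminus R$ has at least $k/2-3k/20\ge k/4$ clean short lines avoiding all these sets. Choose one uniformly at random, independently for each $x$.

By Lemma 7(i), the choices at two given points intersect with probability at most $32/k^2$. This event is mutually independent of all the other such events except those involving one of its two points, of which there are fewer than $2t$. The Lovász Local Lemma [1] says that events of probability at most $\beta$, each mutually independent of all but at most $d$ others, can all be avoided if $e\beta(d+1)\le1$. Here $e\cdot(32/k^2)\cdot2t<1$. So the short lines can be chosen pairwise disjoint, and $T$ is split. QED

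## 8 Proof of Theorem 3

We use hashing in several levels, in the spirit of [8], with independent repetition at each level.

For an integer $s\ge1$, let $f(s)$ be the least $N$ with the following property. Every finite set carries a random collection of at most $N$ subsets that resolves any fixed set of at most $s^3$ points with probability at least $1-e^{-s}$. A random partition into $\lceil s^6e^s\rceil$ cells shows that $f(s)$ is finite. We claim that $f(s)=O(s^4)$.

Let $S$ be large, and put
$$s=\lceil\sqrt S\rceil,\qquad m=\Big\lceil\frac{S^3}{s^3-2s^2}\Big\rceil,\qquad h=\Big\lceil\frac S{s-\ln 2m}\Big\rceil .$$
Throw the points independently and uniformly into $m$ buckets. On each bucket, place a random collection attaining $f(s)$.

Fix $T$ with $|T|\le S^3$. A bucket receives at most $s^3-2s^2$ points of $T$ on average. By Chernoff's bound, it receives more than $s^3$ with probability at most $e^{-2s}$. So the union of the $m$ collections fails to resolve $T$ with probability at most $2me^{-s}$. The union of $h$ independent repetitions fails with probability at most $e^{-S}$. Thus $f(S)\le hm\,f(s)$, which gives
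$$\frac{f(S)}{S^4}\le\Big(1+O\Big(\frac{\ln s}s\Big)\Big)\frac{f(s)}{s^4}.$$
Iterate until the argument falls below a fixed constant. The successive arguments decrease at least geometrically, so the product of the error factors is bounded. This proves the claim.

Now take $s=\lceil t^{1/3}\rceil$, and unite $\lceil(1+t\ln P)/s\rceil$ independent collections on the $P$ limbs. A given $t$-set is unresolved with probability less than $P^{-t}$, so some outcome resolves them all. It has $O(t^2\ln P)$ members, and Lemma 1 applies. QED

## 9 The Swimmer Library

The `Swimmer` of [2] has $P=A=4$. Set aside its torso, and consider any sixteen parts with disjoint supports.

For $t=3$ we have $\theta=9/8$. So in every library showing each three limbs in all combinations, every factorization of size at most $16$ recovers the parts exactly. An example is given by the $64$ poses whose articulations sum to zero modulo $4$.

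Strength two is not enough. Label the articulations by $\mathbf F_4=\mathbf F_2(\omega)$. The $16$ poses $(u,v,u+v,u+\omega v)$ have strength two, and $X=IX$ is a factorization of size $16$ whose generators are whole swimmers. Hence $t_1^*=t^*=3$ for these parameters.
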